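\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\title{Fixed-energy eigenvalue statistics of biased tournaments\\ with at most linearly many upsets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand\TT{\mathcal T}
\newcommand\RR{\mathbb R}
\newcommand\CC{\mathbb C}
\newcommand\ZZ{\mathbb Z}
\newcommand\EE{\mathbb E}
\newcommand\PP{\mathbb P}
\newcommand\KK{\mathcal K}
\newcommand\one{\mathbf 1}
\renewcommand\Re{\operatorname{Re}}
\renewcommand\Im{\operatorname{Im}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand\step[1]{\par\smallskip\noindent\emph{#1}}
\numberwithin{equation}{section}
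\setlist[enumerate]{label=\textup{(\roman*)},leftmargin=*,itemsep=3pt}

\begin{document}
\maketitle

\begin{abstract}
In the biased tournament $\TT(n,1-q)$, each arc of the transitive
tournament is reversed with probability $q$. We assume that $nq$ is
bounded, a range not covered by Mohar's semicircle law. We study the
Hermitian adjacency matrix of the second kind near a fixed energy $E$,
on the scale of individual eigenvalues and without averaging over $E$.
The rescaled eigenvalues converge to the GUE sine process if and only if
$n^2q\to\infty$ and $E\notin\{-2,-\frac12,1\}$. In that case the nearby
eigenvectors have asymptotically Gaussian coordinates on the vertices
that meet no reversed arc. The exceptional energies carry other limit
laws. If $n^2q\to\infty$, the matrix of the first kind has the statistics
of the special orthogonal groups at the centre of its spectrum. From this
we derive the limit at $E=-\frac12$ when also $nq\to0$. If
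$1\ll n^2q\ll\sqrt n$, then $1$ and $-2$ are eigenvalues of multiplicity
asymptotic to $\frac16\log(n^2q)$, and the eigenvalues around them
converge to a superposition of arithmetic progressions with
Poisson--Dirichlet densities.
\end{abstract}

\section{Introduction}

Take the transitive tournament on $[n]=\{1,\dots,n\}$, with all arcs
pointing towards their larger endpoints, and reverse each arc
independently with probability $q=q_n$. The reversed arcs are called
\emph{upsets}, and the result is the biased tournament $\TT(n,1-q)$.
Its combinatorial evolution was studied by {\L}uczak, Ruci\'nski and
Gruszka~\cite{LRG}.

We attach to it the Hermitian adjacency matrix of the second
kind~\cite{Mohar2020} or of the first kind~\cite{GuoMohar,LiuLi}.
For the second kind, Mohar~\cite{Mohar2026} proved a global semicircle
law when $nq(1-q)\to\infty$, and asked for the limiting laws when this
quantity stays bounded. We take up the question on the finest scale:
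how are the individual eigenvalues near a prescribed energy distributed
when $nq$ is bounded?

For Wigner matrices, universality at a fixed energy was proved in
general by Bourgade, Erd\H os, Yau and Yin~\cite{BEYY}, several years
after the energy-averaged statement. Sosoe and Smilansky~\cite{SS}
obtained sine statistics for uniformly random tournaments. For sparse
undirected graphs, Henheik and Knowles~\cite{HK} treat
Erd\H os--R\'enyi graphs of polylogarithmic degree, diverging degrees
are treated in~\cite{ER}, and bulk universality for random regular
graphs is the subject of~\cite{OpenAI,HHW}. These results do not apply
to our model. Its matrix is dense, the mean has full or almost full rank
and norm of order $n$, and the number of entries that differ from the
transitive tournament may grow as slowly as we please.

We prove three theorems, all for bounded $nq$. The first says that any
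diverging expected number of upsets produces GUE statistics at every
fixed energy, with exactly three exceptions. The other two concern the
exceptions, which an average over the energy would not detect. One comes
from a symmetry and leads to the orthogonal-group laws of Katz and
Sarnak~\cite{KS}. The other two are arithmetic resonances. For
$1\ll n^2q\ll\sqrt n$ they lead to a law of the type found by Najnudel
and Nikeghbali~\cite{NN} for permutation matrices with random phases.

The proofs begin with the recurrence by which Mohar diagonalizes the mean
matrix. It turns the tournament into a unitary network: a wave travels
one way around a cycle, and each upset scatters it between two places.
This is a directed quantum graph in the sense of~\cite{KottosS,Tanner}.
The main difficulty at a fixed energy is to exclude localized
eigenvectors, since there is no continuous parameter to average over. We
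show that a large coordinate forces two separate unlikely events, unless
the energy is resonant. A volume argument, inspired by the entropy method
of Backhausz and Szegedy~\cite{BS}, then makes the eigenvectors Gaussian.
Finally, inserting a single vertex shows that the scattering matrix
between a few random vertices is invariant under the special unitary
group. We recover the eigenvalues from this matrix in the spirit of
Borodin and Olshanski~\cite{BO}, using limits of random Herglotz
functions as in Aizenman and Warzel~\cite{AW}.

\section{The model, normalization, and local spectral measures}

\subsection{The tournament and its Hermitian matrices}

Let $\omega=e^{i\theta}$, with $\theta=\pi/3$ for the second kind and
$\theta=\pi/2$ for the first kind. The matrix $H$ has zero diagonal, and
$H_{uv}=\omega$, $H_{vu}=\overline\omega$ for every arc $u\to v$. Write
$J$ for the all-ones matrix and $S_n$ for the skew-symmetric matrix with
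ones above the diagonal. We work with
\[
 A=\frac{H+\cos\theta}{\sin\theta}=A_0+B,\qquad A_0=(\cot\theta)J+iS_n .
\]
Here $B_{uv}=-2i$ and $B_{vu}=2i$ if $u<v$ and $uv$ is an upset. All
other entries of $B$ vanish. For the second kind, $A=(2H+1)/\sqrt3$, so
the energies $E=-2,-\frac12,1$ of $H$ become
$x=-\sqrt3,0,\sqrt3$. Unless a kind is specified, our statements hold
for both.

Throughout the paper,
\begin{equation}\label{eq:standing}
 d:=nq\ \text{ is bounded, and } x\in\RR \text{ is fixed.}
\end{equation}
Positive constants $c,C$ may depend on $x$ and on $\sup_n d$.

\subsection{The local spectral measure}

The upsets form a random graph $\Gamma$ with distribution $G(n,q)$. Its
isolated vertices are called \emph{quiet}, and the others \emph{active}.
Define
\[
 \rho_n=\frac1{\pi n}\EE\Tr\bigl((x-B)^2+1\bigr)^{-1},\qquad
 \Lambda_n=\sum_{j=1}^n\delta_{n\rho_n(\lambda_j(A)-x)} .
\]
Each quiet vertex contributes $(1+x^2)^{-1}$ to the trace. Hence
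$c\le\rho_n\le1/\pi$, and $\rho_n\to1/(\pi(1+x^2))$ if $d\to0$. By vertex
exposure, interlacing and Azuma's inequality, the trace differs from its
expectation by $O_\PP(\sqrt n)$.

Point processes converge in distribution with respect to the vague
topology. The \emph{sine process} is the determinantal process with
kernel $\mathsf S(s-t)$, where $\mathsf S(t)=\sin(\pi t)/(\pi t)$. For
$L>0$, let $\mathcal E_L$ be the span of the eigenvectors of $A$ whose
eigenvalues satisfy $|\lambda-x|\le L/n$.

\subsection{Elementary properties of the upsets}\label{sect:facts}

Suppose $nd\to\infty$. Let $N$ be the number of active vertices. For
active $b$, let $\ell_b$ be the number of consecutive quiet vertices
immediately before $b$. Let $\ell_0$ count the vertices after the last
active one. Let $\mathcal I_1$ be the set of quiet vertices, and put
$\mathcal I_2=\{u:u,u+1\in\mathcal I_1\}$. Routine moment computations in
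$G(n,q)$ give the following.
\begin{enumerate}[label=(F\arabic*)]
\item Up to factors $1+o_\PP(1)$, we have $|\mathcal I_a|=ne^{-ad}$ and
$N=n(1-e^{-d})\asymp nd$.
\item For every fixed $j$,
$\EE\sum_{b\text{ active}}(d\ell_b+\sum_{v\sim b}\deg v)^j=O(nd)$.
Also $d\ell_0=O_\PP(1)$. In particular, the longest run of quiet vertices
has length $o_\PP(n)$.
\item There are $(1+o_\PP(1))nde^{-2d}$ ordered pairs $(b,b')$ that form
a component of $\Gamma$. For fixed $\gamma$ with $|\gamma|=1$, the
empirical law of $\gamma^{\ell_b}$ over these pairs is weakly
$o_\PP(1)$-close to the law of $\gamma^\ell$, where
$\PP\{\ell\ge j\}=e^{-dj}$ for $j=0,1,\dots$.
\end{enumerate}

\section{Our main theorems}

\begin{theorem}[The sine process at a fixed energy]\label{thm:sine}
Let $nq$ be bounded and let $x\in\RR$ be fixed. Then $\Lambda_n$
converges to the sine process if and only if
\begin{equation}\label{eq:condition}
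 n^2q\to\infty\qquad\text{and}\qquad x\notin\{-\sqrt3,0,\sqrt3\}.
\end{equation}
If \eqref{eq:condition} holds and $L$ is fixed, then the empirical law of
the numbers $\sqrt{\pi\rho_n(1+x^2)n}\,\phi_u$, over quiet vertices $u$,
converges weakly in probability to the standard complex Gaussian law,
uniformly over unit vectors $\phi\in\mathcal E_L$.
\end{theorem}

\begin{theorem}[The centre of the spectrum]\label{thm:centre}
Let $nq$ be bounded, $n^2q\to\infty$ and $x=0$. Let $n\to\infty$ through
integers of one parity.
\begin{enumerate}
\item For the first kind, $\Lambda_n$ converges to a process symmetric
about the origin. Its positive points $x_1<x_2<\cdots$ are determinantal
with kernel $\mathsf S(s-t)+(-1)^n\mathsf S(s+t)$. It has one point at
the origin for odd $n$, and none for even $n$.
\item For the second kind, assume also that $nq\to0$. Then $\Lambda_n$
converges to the set of real solutions $t$ of
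\[
 \frac{w_0}{t}+\sum_{j\ge1}\frac{2tw_j}{t^2-x_j^2}=\pi\sqrt3 .
\]
Here the $x_j$ are as in \textup{(i)}, and the weights are independent of
them and of each other. For $j\ge1$, $w_j$ is exponential with mean one.
The weight $w_0$ is zero for even $n$, and the square of a standard real
Gaussian for odd $n$.
\end{enumerate}
\end{theorem}

\begin{theorem}[The resonant energies]\label{thm:resonant}
Let $nq$ be bounded, $n^2q\to\infty$ and $x=\pm\sqrt3$.
\begin{enumerate}
\item The probability that $x$ is an eigenvalue of $A$ has a positive
lower limit.
\item If $n^{3/2}q\to0$, then $x$ has multiplicity
$(\frac16+o_\PP(1))\log(n^2q)$. After removal of its points at the
origin, $\Lambda_n$ converges to the process of nonzero points of
\[
 \bigcup_{j\ge1}\frac1{p_j}\Bigl(\ZZ+\frac{\epsilon_j}6\Bigr).
\]
Here $(p_j)$ has the Poisson--Dirichlet law with parameter one, and the
$\epsilon_j$ are independent, uniform on $\{0,\dots,5\}$, and independent
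of $(p_j)$.
\end{enumerate}
\end{theorem}

\section{Ingredients of the proofs}

In this section we assume \eqref{eq:standing} and $nd\to\infty$.

\subsection{A unitary form of the eigenvalue equation}

The \emph{flux} of $\phi\in\CC^n$ is
\[
 f_u=\cot\theta\sum_v\phi_v+i\sum_{v\ge u}\phi_v-i\sum_{v<u}\phi_v,
 \qquad1\le u\le n+1 .
\]
As in \cite[Lemma~1]{Mohar2026}, comparing consecutive rows gives
\begin{equation}\label{eq:flux}
 f_u=((A_0+i)\phi)_u,\qquad f_{u+1}=((A_0-i)\phi)_u=f_u-2i\phi_u,\qquad
 f_1=\omega^2f_{n+1}.
\end{equation}
Thus $P=(A_0+i)(A_0-i)^{-1}$ is a twisted cyclic shift:
$Pe_u=e_{u+1}$ for $u<n$, and $Pe_n=\omega^2e_1$. For $\Im z\ge0$ put
\[
 X(z)=(z-B-i)(z-B+i)^{-1},\qquad U(z)=PX(z),\qquad
 \gamma(z)=\frac{z-i}{z+i},\qquad\gamma=\gamma(x).
\]
The matrix $U(z)$ is unitary for real $z$, and a strict contraction
otherwise. Multiplying out,
\begin{equation}\label{eq:secular}
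 (A_0-i)(I-U(z))(z-B+i)=-2i(z-A).
\end{equation}
So $\lambda$ is an eigenvalue of $A$ with multiplicity
$\dim\ker(I-U(\lambda))$. If $A\phi=\lambda\phi$, then
\begin{equation}\label{eq:inout}
 f_u=(\lambda+i)\phi_u-(B\phi)_u,\qquad
 f_{u+1}=(\lambda-i)\phi_u-(B\phi)_u .
\end{equation}
In particular, $f_{u+1}=\gamma(\lambda)f_u$ at a quiet vertex. On a
two-vertex component of $\Gamma$, the matrix $X(x)$ has diagonal entries
$t_0$ and off-diagonal entries $\pm r_0$, where
\begin{equation}\label{eq:tr}
 t_0=\frac{x^2-3}{(x+i)^2-4},\qquad r_0=\frac4{(x+i)^2-4},\qquad
 |t_0|^2+|r_0|^2=1 .
\end{equation}

\subsection{A local law down to the eigenvalue spacing}

A \emph{scale} is a power of two $Y$. With it we associate
\[
 \eta=Y/n,\qquad z=x+i\eta,\qquad k=\log^2Y,\qquad
 \varepsilon=Y^{-\delta},\qquad\text{where }\delta=1/100 .
\]
Let $G=G(z)=(z-A)^{-1}$. We use the Ward identity
$\sum_v|G_{uv}|^2=\sum_v|G_{vu}|^2=|\Im G_{uu}|/\eta$. We also use that
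if two matrices of norm at most $1/\eta$ differ by a matrix of rank $j$,
then their diagonals differ by at most $2j/\eta$ in $\ell^1$. This
follows by taking the trace norm, and we call it the \emph{rank bound}.

\begin{lemma}\label{lem:local}
With probability at least $1-CY_0^{-\delta}-o(1)$, the following holds
at all scales $Y\in[Y_0,n]$. All but at most $nY^{-1+5\delta}$ vertices
$u$ satisfy
\begin{gather}
 |G_{uu}|\le2,\qquad\text{and}\qquad
 |G_{uu}-(z+i)^{-1}|\le Y^{-\delta/2}\ \text{ if $u$ is quiet},
 \label{eq:tame}\\
 |\Im G_{uu}|\ge k^{-3}.\label{eq:lower}
\end{gather}
\end{lemma}

\begin{proof}
We may assume that $Y_0$ is large. Let $\Omega_Y$ be the event that at
least $ne^{-d}/2$ vertices are quiet and, if $Y\le n$, that
\eqref{eq:tame} fails at scale $Y$ for at most $nY^{-1+4\delta}$
vertices. We pass from $\Omega_{2Y}$ to $\Omega_Y$.

\step{Step 1: Remove a window.}
Fix $u$ and put $R=\lceil k/(d+\eta)\rceil\le Ckn/Y$. Conjugation by a
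power of $P$ preserves $A_0$, relabels $\Gamma$ cyclically, and changes
only the arguments of the nonzero entries of $B$. These arguments will
play no role, so we may assume $u=R$. Let $W=[R]$ and $Z=[n]\setminus W$.
Let $T$ be the strictly lower triangular matrix of ones on $Z$, and put
\[
 g=(z-B_{ZZ}+i+2iT)^{-1}.
\]
This matrix depends only on $\Gamma[Z]$. Since $\Im g^{-1}=\eta+J$, we
have $\|g\|\le1/\eta$ and $-\Im g=g^*(\eta+J)g=g(\eta+J)g^*$. Consequently
\begin{equation}\label{eq:openward}
 \eta\|ge_v\|^2\le|\Im g_{vv}|,\qquad
 |1-2i\one^*g\one|^2=1-4\eta\|g\one\|^2=1-4\eta\|g^*\one\|^2 .
\end{equation}
For $w\in W$ define
\[
 \Sigma_w=4\sum_{v\in Z,\ v\sim w}g_{vv},\qquad
 \tau_w=\frac{z-i-\Sigma_w}{z+i-\Sigma_w}.
\]
Then $\Im\Sigma_w\le0$ and $|\tau_w|\le1$.

\step{Step 2: Exceptional events.}
Consider the following events, in which $w,w'\in W$ and $v,v'\in Z$.
\begin{enumerate}[label=(E\arabic*)]
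\item There is an edge inside $W$, or there are more than $Ck$ edges
between $W$ and $Z$.
\item Some edge $wv$ has $|(g\one)_v|>\varepsilon$ or
$|(g^*\one)_v|>\varepsilon$.
\item Two distinct edges $wv,w'v'$ have $v=v'$ or
$|g_{vv'}|>\varepsilon|\Im g_{v'v'}|^{1/2}$.
\item $\prod_{w<R}|\tau_w|>\varepsilon$.
\end{enumerate}
We have $R^2q\le Ck^2/Y$ and $Rd\le Ck$. By \eqref{eq:openward}, at most
$C/(\varepsilon^2\eta)$ vertices $v$ qualify in (E2), and the same holds
in (E3) for each $v'$. A Chernoff bound and union bounds show that
(E1)--(E3) have total probability at most $Ck^2/(\varepsilon^2Y)$.

Given $\Gamma[Z]$, the $\tau_w$ are independent. With probability at
least $c$ we have $\Sigma_w=0$, so $\EE|\tau_w|\le1-c\eta$. We need
\begin{equation}\label{eq:tau}
 \EE|\tau_w|\le1-c(\eta+d),
\end{equation}
which follows at once if $\eta>1/2$. Otherwise, suppose that
$\Omega_{2Y}$ holds and (E1) does not. For at least $cn$ vertices $v$,
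the number $G_{vv}(x+2i\eta)$ lies in a fixed compact subset of the lower
half-plane. By the Schwarz--Pick lemma, $G_{vv}(z)$ then lies in a larger
fixed compact subset. Now $z-A_{ZZ}=g^{-1}-(\cot\theta+i)J$, and $A_{ZW}$
has rank $O(k)$. By the Schur complement formula, $G_{ZZ}-g$ has rank
$O(k)$. The rank bound shows that at least $cn$ of the numbers $g_{vv}$
lie in a fixed compact subset of the lower half-plane.

This last property depends only on $\Gamma[Z]$. Given any $\Gamma[Z]$
that has it, with probability at least $cd$ the vertex $w$ has exactly
one neighbour in $Z$, and that neighbour is one of these $cn$ vertices.
Then $|\tau_w|\le1-c$, and \eqref{eq:tau} follows. By Markov's
inequality, (E4) adds at most $C\varepsilon^{-1}e^{-ck}$. Altogether, the
probability that $\Omega_{2Y}$ and one of (E1)--(E4) both occur is at
most $Y^{-1+3\delta}$.

\step{Step 3: Solve the equations in the window.}
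Assume that none of (E1)--(E4) occurs. Let $\phi=Ge_R$, with flux $f$.
Put
\[
 h_w=(z+i-\Sigma_w)\phi_w,\qquad
 \mu=\max\{1,|f_{R+1}|,\max_{w\in W}|h_w|\},\qquad
 \beta=k^2\varepsilon\mu .
\]
By \eqref{eq:flux}, the rows in $Z$ of $(z-A)\phi=e_R$ say that
$\phi_Z=g(f_{R+1}\one+B_{ZW}\phi_W)$. For every edge $wv$ we have
$|\Im g_{vv}|^{1/2}|\phi_w|\le(1+|\Im\Sigma_w|)|\phi_w|\le|h_w|$. Hence
$\phi_v=g_{vv}B_{vw}\phi_w+O(k\varepsilon\mu)$. It follows that
$(B\phi)_w=\Sigma_w\phi_w+\xi_w$, with $\sum_w|\xi_w|=O(\beta)$. The rows
in $W$ become
\[
 f_w=h_w-\xi_w-\one_{w=R},\qquad f_{w+1}=\tau_wh_w-\xi_w-\one_{w=R}.
\]
Also, \eqref{eq:openward} and the absence of (E2) give
\[
 |f_1|=|f_{R+1}-2i\one^*\phi_Z|\le|f_{R+1}|+O(\beta).
\]
For $w<R$ we have $|f_{w+1}-\tau_wf_w|\le2|\xi_w|$. Therefore
$|f_w|\le|f_1|+O(\beta)$ on $W$, and $f_R=O(\beta)$ in the absence of
(E4). Thus $h_R=1+O(\beta)$ and $|f_{R+1}|\le2+O(\beta)$. These bounds
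give $\mu\le2+O(k^2\varepsilon\mu)$, so $\mu\le3$. We conclude that
\begin{equation}\label{eq:Guu}
 G_{uu}=\frac{1+O(k^2\varepsilon)}{z+i-\Sigma_u},
\end{equation}
which implies \eqref{eq:tame}.

\step{Step 4: Sum over the scales.}
Markov's inequality gives
$\PP(\Omega_{2Y}\setminus\Omega_Y)\le Y^{-\delta}$, and the induction
starts above $n$ by (F1). On $\Omega_Y$ and outside (E1), the rank bound
leaves at most $2nY^{-1+4\delta}$ vertices with $|g_{vv}|>3$. Given such
a $\Gamma[Z]$, the vertex $u$ is adjacent to one of them with probability
at most $CY^{-1+4\delta}$. If it is not, then $|\Sigma_u|\le Ck$, and
\eqref{eq:Guu} implies \eqref{eq:lower}. Apply Markov's inequality again
and sum over the scales.
\end{proof}

\subsection{Delocalization away from the resonances}

Lemma~\ref{lem:local} allows a fraction of about $1/Y$ of the vertices to
be exceptional at scale $Y$. This is just too many to exclude localized
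eigenvectors, and at $x=\pm\sqrt3$ such eigenvectors do occur. At other
energies we gain an additional power of $Y$.

\begin{lemma}\label{lem:deloc}
Let $x\ne\pm\sqrt3$ and fix $L$. Then $\dim\mathcal E_L=O_\PP(1)$.
Uniformly over unit eigenvectors $\phi\in\mathcal E_L$, with flux $f$,
\begin{equation}\label{eq:deloc}
 \frac1n\sum_u|\sqrt n\,\phi_u|^{9/4}
 +\frac1{nd}\sum_{b\ \mathrm{active}}(1+d\ell_b)|\sqrt n\,f_b|^{9/4}
 =O_\PP(1).
\end{equation}
\end{lemma}

\begin{proof}
Take a large scale $Y_0\ge L$, and let $\Omega$ be the event of
Lemma~\ref{lem:local}. We use the scales $Y_0\le Y\le n\min\{d,1\}$, and
now put $R=\lceil k/d\rceil$.

\step{Step 1: Claws and free legs.}
A \emph{leg} is an ordered pair $(w,v)$ of vertices adjacent in $\Gamma$.
Its \emph{weight} is $|\phi_w|+|\phi_v|$. A \emph{claw} consists of three
distinct legs $(w_j,v_j)$ such that $w_1,w_2,w_3$ are pairwise at cyclic
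distance at most $2R$. It uses three edges, or two edges if one leg is
the reverse of another. Let $\Delta$ be the contribution of these edges
to $B$, and let $G'=(z-A+\Delta)^{-1}$.

Call $v$ \emph{sound} if $|G'_{vv}|\le3$ and $|\Im G'_{vv}|\ge k^{-3}/2$.
Call $v,y$ \emph{coupled} if $v=y$ or
$\max\{|G'_{vy}|,|G'_{yv}|\}>\varepsilon$. The leg $(w_j,v_j)$ is
\emph{free} if $v_j$ is sound and is not coupled to any of the other five
entries of the claw.

Let $(w,v)$ be a free leg, and let $a$ be the maximum of $|\phi|$ on the
claw. We have $\phi=G'\Delta\phi+G'(z-A)\phi$ and
$\|(z-A)\phi\|\le2\eta$. The Ward identity gives
\[
 \phi_v=G'_{vv}B_{vw}\phi_w+O(\sqrt\eta+\varepsilon a).
\]
Using $\overline z$ instead of $z$ gives the same formula with
$\overline{G'_{vv}}$. Subtraction bounds $\phi_w$, and then $\phi_v$:
\begin{equation}\label{eq:free}
 |\phi_w|+|\phi_v|\le Ck^3(\sqrt\eta+\varepsilon a).
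\end{equation}

\step{Step 2: Few claws have no free leg.}
We claim that
\begin{equation}\label{eq:claws}
 \EE\bigl[\one_\Omega\cdot\#\{\text{claws without a free leg}\}\bigr]
 \le Cnd\,k^2Y^{-3/2+8\delta}.
\end{equation}
Call $y$ \emph{wild} if $|\Im G'_{yy}|>6\sqrt Y$. On $\Omega$, the graph
left after deleting the edges of a claw has at most $2nY^{-1+5\delta}$
unsound vertices, by the rank bound. It also has at most
$2nY^{-3/2+8\delta}$ wild vertices. Indeed,
$\eta|\Im G'_{yy}(x+i\eta)|$ increases with $\eta$. So a wild vertex has
$|G'_{yy}|>3$ at the scale $Y'\in[Y^{3/2},2Y^{3/2})$. This is impossible
if $Y'>n$, and otherwise Lemma~\ref{lem:local} and the rank bound apply
at $Y'$.

Adding $j$ given absent edges multiplies the probability of a graph by
$(q/(1-q))^j$. It therefore suffices to fix a graph with the two
properties just described, and to count the positions of a claw with no
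free leg, giving each the weight $Cq^j$. By the Ward identity, a sound
vertex is coupled to at most $CnY^{-1+2\delta}$ vertices. A vertex that
is not wild is coupled to at most $CnY^{-1/2+2\delta}$ vertices.

The positions with three edges have total weight at most
$Cq^3n^4R^2\le Cndk^2$. Choose the admissible triple $(w_j)$ uniformly,
and the $v_j$ independently and uniformly. Each of the six entries is
uniform, so one of them is wild with probability at most
$CY^{-3/2+8\delta}$. We discard this event. Call $v_j$ \emph{spoiled} if
it is unsound or coupled to one of $w_1,w_2,w_3$. If no leg is free,
there are two possibilities.
\begin{enumerate}
\item All three $v_j$ are spoiled. This has probability at most
$CY^{-3/2+6\delta}$.
\item Some sound $v_j$ is coupled to another $v_{j'}$, and the third
endpoint is spoiled or coupled to one of these two. This has probability
at most $CY^{-1+2\delta}\cdot Y^{-1/2+2\delta}$.
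\end{enumerate}
The positions with two edges have total weight at most
$Cq^2n^2R^2\le Ck^2\le Cndk^2/Y$. The leg whose reverse is not used fails
to be free with probability at most $CY^{-1/2+2\delta}$. This proves
\eqref{eq:claws}.

\step{Step 3: A large coordinate produces a heavy claw.}
For active $w$, let $w^-$ and $w^+$ be the preceding and following active
vertices in the cyclic order. We may assume $N\ge3$. Let $\Gamma^*$ be
the graph on the active vertices formed by $\Gamma$ and all edges $ww^+$.
\emph{Mark} an active vertex if its degree in $\Gamma$ exceeds $k$, if it
borders a cyclic run of at least $R$ quiet vertices, or if it lies in a
claw without a free leg. Call $w$ \emph{regular at scale $Y$} if no
marked vertex is within distance $6$ of it in $\Gamma^*$.

Follow shortest paths from the nearest marked vertex. This shows that
there are at most $C k^6\sum_{y\text{ marked}}\deg y$ irregular vertices.
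The first two reasons for marking contribute $O(nde^{-ck})$ to the
expectation of the sum. By \eqref{eq:claws},
\begin{equation}\label{eq:irregular}
 \EE\bigl[\one_\Omega\cdot\#\{\text{irregular vertices at scale }Y\}\bigr]
 \le nd\,Y^{-7/5}.
\end{equation}

Let $w$ be regular. We find a claw within distance $3$ of $w$ whose legs
all have weight at least $c|\phi_w|/k$. Since $|f|$ is constant along
quiet runs, \eqref{eq:inout} has the following consequence for $y$ within
distance $1$ of $w$. Some leg starting at $y^-$ has weight at least
$c|f_y|/k$, and some leg starting at $y^+$ has weight at least
$c|f_{y+1}|/k$.

If $\deg w\ge2$, take two legs at $w$. By \eqref{eq:flux},
$\max\{|f_w|,|f_{w+1}|\}\ge|\phi_w|$, so a third leg is found at $w^-$ or
$w^+$. Now let $v$ be the only neighbour of $w$, and put
$\sigma=|\lambda+i|\ge1$, where $\lambda$ is the eigenvalue of $\phi$.
Both $|f_w|$ and $|f_{w+1}|$ are at least
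$D_w=\bigl|\sigma|\phi_w|-2|\phi_v|\bigr|$. If $D_w\ge c|\phi_w|$, take
one leg at each of $w^-,w,w^+$. Otherwise $|\phi_v|\ge|\phi_w|/4$. If
$\deg v\ge2$, apply the first case to $v$. If $\deg v=1$, define $D_v$
symmetrically. Then
\[
 \sigma D_w+2D_v\ge|\sigma^2-4|\,|\phi_w|=|\lambda^2-3|\,|\phi_w| .
\]
Since $x^2\ne3$, a sufficiently small choice of $c$ gives
$D_v\ge c|\phi_w|$. We then take one leg at each of $v^-,v,v^+$.

The claw has a free leg because $w$ is regular. Let $\mathcal B(w)$ be
the ball of radius $3$ in $\Gamma^*$. By \eqref{eq:free},
\begin{equation}\label{eq:pointwise}
 |\phi_w|\le Ck^4\Bigl(\sqrt{Y/n}
   +\varepsilon\max_{y\in\mathcal B(w)}|\phi_y|\Bigr).
\end{equation}

\step{Step 4: Summation.}
The largest scale has order $nd$. By \eqref{eq:irregular}, outside an
event of probability $o(1)$, every active $w$ is regular at some scale
whenever $\Omega$ holds. Let $Y_w$ be the least such scale. Raise
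\eqref{eq:pointwise} at scale $Y_w$ to the power $5/2$ and sum over $w$.
If $w\in\mathcal B(y)$, then $|\mathcal B(y)|\le(\log^2Y_w+3)^6$. So, for
large $Y_0$, the total coefficient of each $|\phi_y|^{5/2}$ on the right
is at most $1/2$. Hence
\[
 \frac1{nd}\sum_{w\text{ active}}|\sqrt n\,\phi_w|^{5/2}
 \le\frac C{nd}\sum_{w\text{ active}}Y_w^{5/4}\log^{20}Y_w .
\]
The right side does not depend on $\phi$. It is $O_\PP(1)$ on $\Omega$ by
\eqref{eq:irregular}, because $5/4<7/5$. H\"older's inequality,
\eqref{eq:inout} and (F2) give the same bound for $\sqrt n f_b$ with
exponent $7/3$. On a quiet run, $|\phi_u|\le|f_b|$, where $b$ is the next
active vertex in the cyclic order. A second use of H\"older's inequality
and (F2) gives \eqref{eq:deloc}.

Finally, by \eqref{eq:deloc} and Lemma~\ref{lem:local}, the following has
probability close to one for a large fixed scale $Y$. Every unit
eigenvector in $\mathcal E_L$ has at least half of its squared norm on
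vertices with $|G_{uu}|\le2$. At such a vertex an orthonormal eigenbasis
of $\mathcal E_L$ satisfies
$\sum_j|\phi_j(u)|^2\le2\eta|\Im G_{uu}|\le4\eta$. Thus
$\dim\mathcal E_L\le8Y$.
\end{proof}

\subsection{Almost fixed vectors of a shuffled unitary matrix}

Partition $[N]$ into $m$ blocks. For $\psi\in\CC^N$, let $\widetilde\psi$
have independent coordinates, where $\widetilde\psi_b$ is the value of
$\psi$ at a uniform element of the block of $b$. For a function $\Phi$,
put $\Phi^\circ(\psi)=\EE\Phi(\widetilde\psi)$. We use the metric
\[
 \dist(\psi,\psi')=\Bigl(\frac1N\sum_b\min\{1,|\psi_b-\psi'_b|^2\}\Bigr)^{1/2}.
\]

\begin{lemma}\label{lem:shuffle}
Let $m=o(N)$, and let $\Pi$ be a uniformly random permutation matrix
preserving each block. For all $\alpha,M>0$ there is $\kappa>0$ such that
the following holds for large $N$. Let $V$ be a deterministic unitary
matrix, and let $\Phi:\CC^N\to\CC$ be $1$-Lipschitz for $\dist$. With
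probability at least $1-e^{-\kappa N}$, if
$|\Tr(\Pi V)^j|\le\kappa N$ for $1\le j\le1/\kappa$, then
\[
 |\Phi(\psi)-\Phi^\circ(\psi)|\le\alpha\quad\text{whenever}\quad
 \|\psi\|\le M\sqrt N,\quad\|\psi-\Pi V\psi\|\le\kappa\sqrt N .
\]
\end{lemma}

\begin{proof}
The function $\Psi=|\Phi-\Phi^\circ|$ is $2$-Lipschitz for $\dist$. Fix a
small $h>0$. Consider the vectors in $(h\ZZ+ih\ZZ)^N$ of norm at most
$(M+2)\sqrt N$, and let $\mathcal Y$ contain one from each orbit under
the block permutations. For every $s>0$, counting multisets gives
\[
 |\mathcal Y|\le e^{s(M+2)^2N}
 \prod_{0\ne a\in h\ZZ+ih\ZZ}(1-e^{-s|a|^2})^{-m}.
\]
Thus $|\mathcal Y|=e^{o(N)}$.

We claim that, with $c_\alpha>0$ independent of $h$,
\begin{equation}\label{eq:conc}
 \PP\{\Psi(\Pi y)>\alpha/2\}\le e^{-c_\alpha N+o(N)}\qquad(y\in\mathcal Y).
\end{equation}
Changing a fraction $t$ of the coordinates changes $\Phi$ by at most
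$\sqrt t\le s+t/s$. So its real and imaginary parts are within $s$ of
functions that are $(1/s)$-Lipschitz for the normalized Hamming distance.
McDiarmid's inequality, with $s$ a small multiple of $\alpha$, gives
$\PP\{|\Phi(\widetilde y)-\Phi^\circ(y)|>\alpha/2\}\le4e^{-c_\alpha N}$.
The vector $\Pi y$ is distributed as $\widetilde y$ conditioned on having
the same value counts as $y$ in each block. These counts are the most
likely ones. The number of pairs (block, value) occurring in $y$ is some
$j=o(N)$, by the norm bound. So there are at most
$\binom{N+j}j=e^{o(N)}$ possible systems of counts, and \eqref{eq:conc}
follows.

Write $U=\Pi V$, and let $v(t)$ be the volume of a ball of radius
$t\sqrt N$ in $\CC^N$. Define
\[
 E_\Pi=\bigl\{\psi:\ \|\psi\|\le(M+1)\sqrt N,\ \ \Psi(\psi)>3\alpha/4,\ \
 \|\psi-U\psi\|\le(h^{3/4}+2h)\sqrt N\bigr\}.
\]
For fixed $\psi$, round $V\psi$ to the lattice. This gives
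\[
 \PP\{\psi\in E_\Pi\}\le\one_{\Psi(\psi)>3\alpha/4}
 \sum_{y\in\mathcal Y}\PP\{\|\psi-\Pi y\|\le(h^{3/4}+3h)\sqrt N\}.
\]
Integrating over $\psi$ and using \eqref{eq:conc}, we get, for small $h$,
\[
 \EE\operatorname{vol}E_\Pi\le v(h^{3/4}+3h)\,e^{-c_\alpha N+o(N)}.
\]

Suppose now that the trace condition holds and that $\psi_0$ violates the
conclusion. Put $T=I-(1-h)U$. If $\kappa\le h$ is small enough in terms
of $h$, the eigenvalues of $U$ are so close to equidistributed that
$|\det T|^2\le e^{hN}$ and $\Tr(T^*T)^{-1}\le N/h$. By Markov's
inequality, at least half of the vectors $\xi$ in the ball of radius
$h^{3/4}\sqrt N$ satisfy $\|T^{-1}\xi\|\le2h^{1/4}\sqrt N$. Since
$I-U=T-hU$, we have $\psi_0+T^{-1}\xi\in E_\Pi$ for each of them. Thus
$\operatorname{vol}E_\Pi\ge\frac12e^{-hN}v(h^{3/4})$. The probability of
this is at most
$2e^{hN}(1+3h^{1/4})^{2N}e^{-c_\alpha N+o(N)}$, which is exponentially
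small when $h$ is small.
\end{proof}

\subsection{Gaussian eigenvectors}

We speak of the \emph{complex case} when $x\notin\{0,\pm\sqrt3\}$. We
speak of the \emph{real case} when $x=0$ and the matrix is of the first
kind. In the real case $\mathcal E_L$ is closed under complex
conjugation.

\begin{lemma}\label{lem:gauss}
Fix $L$ and $a\in\{1,2\}$. In the complex case, the empirical law of
$\sqrt{\pi\rho_n(1+x^2)n}\,\phi_u$ over $u\in\mathcal I_a$ converges
weakly in probability to the standard complex Gaussian law, uniformly
over unit vectors $\phi\in\mathcal E_L$. In the real case the same holds
for real unit vectors, with the standard real Gaussian law.
\end{lemma}

\begin{proof}
\emph{Step 1: Shuffle the segments.}
The \emph{segment} of an active vertex $b$ is the interval
$[b-\ell_b,b]$. Label the segments at random. Given their lengths and the
graph $\Gamma$ on the labels, their order is uniform. Divide them into
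$m$ consecutive blocks whose sizes differ by at most one.

For fixed $m$, (F3) and the second moment method show that the pairs
$(b,b')$ in (F3) are asymptotically equidistributed among the ordered
pairs of blocks. Within each such class, $\gamma^{\ell_b}$ has
asymptotically the law stated in (F3). Let $m\to\infty$ so slowly that
this remains true, and that $m\le(nd)^{1/2}$. Then only $o_\PP(N)$ edges
lie inside blocks.

Put $\psi_b=\sqrt n\,f_{b-\ell_b}$ and $D=\diag(\gamma^{\ell_b})$. In this
proof, $B$ and $X=X(x)$ are restricted to the active vertices. Expand
$\phi$ in the $O_\PP(1)$ eigenvectors of $\mathcal E_L$. Then
\eqref{eq:deloc} holds for $\phi$, with $\psi_b$ in place of
$\sqrt nf_b$. By (F2), each of their eigenvalues satisfies
$\gamma(\lambda)^j=\gamma^j+o_\PP(1)$ for $j$ up to the length of the
longest quiet run. Hence \eqref{eq:inout} gives
\begin{equation}\label{eq:recover}
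 \sqrt n\,\phi_{b-\ell_b+j}\approx\frac{\gamma^j\psi_b}{x+i}
 \quad(0\le j<\ell_b),\qquad
 \sqrt n\,\phi_b\approx\bigl((x-B+i)^{-1}D\psi\bigr)_b,
\end{equation}
with total error $o_\PP(\sqrt n)$ in norm. It also gives
$\|\psi-\Pi V\psi\|=o_\PP(\sqrt N)$. Here $\Pi$ sends each segment to its
cyclic successor within its block. The matrix $V$ is $XD$ followed by a
cyclic permutation of the last segments of the blocks, in which one entry
carries the factor $\omega^2\gamma^{\ell_0}$.

We check that $\Tr(\Pi V)^j=o_\PP(N)$ for fixed $j\ge1$. Deleting all
edges at vertices of degree above $t$ changes $X$ by a matrix of rank
$O_\PP(N/t)$. After that, $X$ can be approximated in norm by a fixed
polynomial in $B$. Each column of this polynomial is supported on a set
of bounded size that does not depend on the order of the segments. The
successor map on all segments is a uniform $N$-cycle. A nonzero diagonal
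entry of the $j$-th power at $b$ therefore requires a directed cycle
through $b$, of some length $j'\le j$, in which each step is a move
inside such a set followed by the successor map. There are $O(N^{j'-1})$
candidates, each with probability $O(N^{-j'})$. The claim follows.

Now condition also on the block of every segment. The law of $\Pi$ has
density at most $N^m$ with respect to the law in
Lemma~\ref{lem:shuffle}. The matrices $V$ and $B$ are determined by the
last segments of the blocks and by the orientations of the edges inside
blocks. So they range over $e^{o_\PP(N)}$ possibilities. By
Lemma~\ref{lem:shuffle} and a union bound,
\begin{equation}\label{eq:typical}
 \Phi(\psi)=\Phi^\circ(\psi)+o_\PP(1),\qquad
 \Phi(V\psi)=\Phi^\circ(\psi)+o_\PP(1),
\end{equation}
uniformly in $\phi$. This holds for any $\Phi$ that is determined by the
conditioning and by $B$, and has Lipschitz constant $O_\PP(1)$. For the
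second formula, apply the lemma to $\Pi^{-1}V^{-1}$, which almost fixes
$V\psi$, and note that $V\psi$ is close to $\Pi^{-1}\psi$.

\step{Step 2: A fixed-point equation.}
Let $\mu_b$ be the empirical law of $\psi$ on the block of $b$, and let
$\chi_b(\xi)=\int e^{i\Re(\xi y)}d\mu_b(y)$. Let $e=(b,b')$ range over
the pairs in (F3) whose ends lie in different blocks. With at most $m$
exceptions,
\[
 (V\psi)_b=t_e\psi_b+r_e\psi_{b'},\qquad
 t_e=t_0\gamma^{\ell_b},\qquad r_e=\pm r_0\gamma^{\ell_{b'}} .
\]
Fix $\xi\in\CC$, put
$\Delta_e(\psi)=\chi_b(\xi)-\chi_b(t_e\xi)\chi_{b'}(r_e\xi)$, and define
\[
 \Phi_1(\psi)=\frac1N\sum_e\overline{\Delta_e(\psi)}\,
   e^{i\Re\xi(t_e\psi_b+r_e\psi_{b'})},\qquad
 \Phi_2(\psi)=\frac1N\sum_e\overline{\Delta_e(\psi)}\,e^{i\Re\xi\psi_b}.
\]
Both functions have bounded Lipschitz constants, and
$\Phi_2(V\psi)=\Phi_1(\psi)+o_\PP(1)$. Resampling changes $\Delta_e$ by
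$O(\sqrt{m/N})$ in $L^2$. Hence \eqref{eq:typical} gives
\begin{equation}\label{eq:fixed}
 \frac1N\sum_e|\Delta_e(\psi)|^2
 =\Phi_2^\circ(\psi)-\Phi_1^\circ(\psi)+o_\PP(1)=o_\PP(1).
\end{equation}

\step{Step 3: Solve the equation.}
We use \eqref{eq:fixed} for a countable dense set of $\xi$, and countably
many test functions in Step~4. Passing to a subsequence and a Skorokhod
representation, we may assume that all the $O_\PP$ and $o_\PP$ estimates
involved hold almost surely. Fix an outcome and any sequence of
admissible vectors $\phi$. Along a further subsequence, the empirical
distribution of the block laws converges to a distribution $\mathcal M$
on probability measures. By \eqref{eq:deloc}, $\mathcal M$-almost every
measure has finite variance. We may also assume that the law of
$\gamma^\ell$ converges. The support $\mathcal A$ of its limit satisfies
$\gamma\mathcal A\subseteq\mathcal A$, because
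$\PP\{\ell=j+1\}\ge c\,\PP\{\ell=j\}$.

By the choice of $m$, the variables $\mu_b,\mu_{b'},\gamma^{\ell_b}$ at a
uniform $e$ are asymptotically independent. So \eqref{eq:fixed} and
continuity give the following. For all $\mu,\mu'$ in the support of
$\mathcal M$ and all $t\in t_0\mathcal A$, there is $r$ with $|r|=|r_0|$
such that
\begin{equation}\label{eq:stable}
 Z\overset{\mathrm d}=tZ+rZ'\qquad
 \text{for independent }Z\sim\mu,\ Z'\sim\mu'.
\end{equation}
Note that $0<|t|<1$, by \eqref{eq:tr}.

Take $\mu'=\mu$ of finite variance. If $\EE Z\ne0$, then $|1-t|=|r|$, so
$\Re t=|t_0|^2$ for all $t\in t_0\mathcal A$. This is impossible, since
the averages of the powers of $\gamma\ne1$ tend to zero. If
$\EE Z^2\ne0$, then $t^2+r^2=1$, so $t^2>0$ for all
$t\in t_0\mathcal A$. This forces $\gamma^2=1$, that is, $x=0$. In the
real case, $t$, $r$ and $iZ$ are real. Iterating \eqref{eq:stable} and
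applying Lindeberg's theorem, we see that $\mu$ is a centred Gaussian
law. It is rotation invariant in the complex case, and supported on
$i\RR$ in the real case. Comparing variances in \eqref{eq:stable} for two
such laws shows that $\mathcal M$ is concentrated on a single one. Let
$\sigma^2$ be its variance.

\step{Step 4: Identify the variance and the coordinates.}
The last $\ell_0$ vertices are negligible by \eqref{eq:deloc}. Thus
\eqref{eq:recover} gives $1=n^{-1}\psi^*Q\psi+o(1)$, where
\[
 Q=\frac{\diag(\ell_b)}{1+x^2}+D^*\bigl((x-B)^2+1\bigr)^{-1}D,\qquad
 \frac1n\Tr Q=\pi\rho_n+o(1).
\]
Truncate the coordinates of $\psi$ radially at height $M$. By
\eqref{eq:deloc}, this changes $n^{-1}\psi^*Q\psi$ by an amount that
tends to zero as $M\to\infty$, uniformly in $n$. By (F2),
$Nn^{-2}\sum_b(1+\ell_b)^2=O(1)$. The Cauchy--Schwarz inequality shows
that the truncated form has a bounded Lipschitz constant, and that a
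vanishing fraction of the blocks contributes nothing in the limit. Apply
\eqref{eq:typical}. The resampled coordinates are independent, and their
means tend to zero in mean square, so only the diagonal of $Q$
contributes. Letting $M\to\infty$ gives $\pi\rho_n\sigma^2\to1$.

Finally, apply \eqref{eq:typical} to
$n^{-1}\sum_b\sum_{0\le j\le\ell_b-a}h(\gamma^j\psi_b/(x+i))$, for bounded
Lipschitz functions $h$. The Gaussian limit is invariant under
multiplication by $\gamma$. So \eqref{eq:recover} gives the stated law on
$\mathcal I_a$.
\end{proof}

\subsection{Group invariance from the insertion of one vertex}

\begin{lemma}\label{lem:haar}
In the complex case, $(\Lambda_n)$ is tight. Every subsequential limit
$\Lambda$ can be coupled with random matrices $s_K\in\mathrm U(K)$,
$K\ge5$, such that
\begin{enumerate}
\item the law of $s_K$ is invariant under right multiplication by
$\mathrm{SU}(K)$;
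\item $\dim\ker(I-s_K)=\min\{K,\Lambda(\{0\})\}$;
\item the points $-K\vartheta/(2\pi)$, where $\vartheta\in(-\pi,\pi]$
runs over the eigenangles of $s_K$, converge in probability to $\Lambda$
as $K\to\infty$.
\end{enumerate}
The same holds in the real case with $\mathrm O(K)$ and $\mathrm{SO}(K)$.
\end{lemma}

\begin{proof}
Tightness is part of Lemma~\ref{lem:deloc}.

\step{Step 1: The return matrix.}
Choose \emph{probes} $\KK=(u_1,\dots,u_K)$ independently and uniformly in
$\mathcal I_1$. They are distinct with probability tending to one. Write
$z=x+\zeta/(n\rho_n)$ with $\Im\zeta>0$, and let $\phi_j$ be an
orthonormal eigenbasis. Define
\[
 F(\zeta)=z-(z^2+1)G(z)_{\KK\KK}
 =\sum_j\frac{1+\lambda_jz}{\lambda_j-z}(\phi_j\phi_j^*)_{\KK\KK},
 \qquad s(\zeta)=\frac{F(\zeta)-i}{F(\zeta)+i}.
\]
Since the probes are quiet, \eqref{eq:secular} gives
$((I-U(z))^{-1})_{\KK\KK}=(F+i)/(2i)=(I-s)^{-1}$. By the Schur complement
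formula, $s$ is the sum of the $U(z)$-weights of the walks that start at
a probe and stop on their next visit to a probe.

\step{Step 2: Invariance under conjugation.}
The function $F$ is a matrix Herglotz function. Its poles are among the
points $x_j$ of $\Lambda_n$, with polar parts
$g_jg_j^*/(\pi(x_j-\zeta))$, where
$g_j=\sqrt{\pi n\rho_n(1+\lambda_j^2)}\,\phi_j|_\KK$. By
Lemma~\ref{lem:local} and the Ward identity, $F(iY\rho_n)\to iI$ in
probability as $n\to\infty$ and then $Y\to\infty$ through scales. Hence
$F$ is tight for locally uniform convergence. Pass to a subsequence along
which $\rho_n$, the points $x_j$, the marks $g_j$ and the functions $F$
converge jointly, for all $K$. We keep the same letters for the limits.

By Lemma~\ref{lem:gauss} and the Cram\'er--Wold device, given $\Lambda$
the marks are independent standard complex Gaussian vectors. In the real
case this holds for the positive points. Opposite points then have
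conjugate marks, and points at the origin have independent standard real
Gaussian marks.

The limit $F$ is a Herglotz function with measure
$\pi^{-1}\sum_jg_jg_j^*\delta_{x_j}$. Therefore
$\sum_j|g_j|^2/(1+x_j^2)$ is finite, and so is $\sum_j1/(1+x_j^2)$,
almost surely. Moreover $F(iy)\to iI$ in probability along a sequence
$y\to\infty$. So the Herglotz representation has no linear term, and
along this sequence
\begin{equation}\label{eq:herglotz}
 F(\zeta)=\lim_{y\to\infty}\frac1\pi\sum_jg_jg_j^*
 \Bigl(\frac1{x_j-\zeta}-\frac{x_j}{x_j^2+y^2}\Bigr)
 \quad\text{in probability}.
\end{equation}
It follows that the random function $s$ satisfies
$VsV^*\overset{\mathrm d}=s$ for every $V\in\mathrm U(K)$. In the real
case this holds for $V\in\mathrm O(K)$.

\step{Step 3: Insert a quiet vertex.}
In the finite tournament, insert a new quiet vertex immediately before
$u_1$, and let it replace $u_1$ as the first probe. This multiplies the
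probability of the upset graph by the constant $(1-q)^n$. By (F1), the
result is within $o(1)$ in total variation of the model on $n+1$ vertices
in which the first probe is uniform in $\mathcal I_2$ and the others are
uniform in $\mathcal I_1$. The local scale changes by a factor $1+o(1)$.
Step~2 applies to this model too, because Lemma~\ref{lem:gauss} covers
$\mathcal I_2$.

Every walk from the first probe gains one initial step, of weight
$\gamma(z)$. The other weights do not change. So the new limiting return
matrix is $sD$, with $D=\diag(\gamma,1,\dots,1)$. Both $s$ and $sD$ are
invariant in law under conjugation, and therefore
\[
 sD\overset{\mathrm d}=VsDV^*\overset{\mathrm d}=s\,VDV^* .
\]
The matrices $W$ with $sW\overset{\mathrm d}=s$ form a closed normal
subgroup of $\mathrm U(K)$, or of $\mathrm O(K)$ in the real case. It
contains $VDV^*D^{-1}$, and in particular the noncentral element
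$\diag(\gamma^{-1},\gamma,1,\dots,1)$. For $K\ge5$, it therefore contains
$\mathrm{SU}(K)$, respectively $\mathrm{SO}(K)$.

The function $F$ is meromorphic and is Hermitian on $\RR$ away from its
poles. So $s$ extends continuously to $\RR$, with unitary values. Put
$s_K=s(0)$. In the real case $U(z)$ is real for purely imaginary $z$, so
$s_K$ is orthogonal. This proves (i).

\step{Step 4: Recover the points.}
Let $E_0$ be the span of the marks at the origin. Let $F_0$ be the value
at $0$ of $F$ minus its polar part there. Then $s_K$ is the identity on
$E_0$. Its other eigenangles are nonzero, and the numbers
$-\cot(\vartheta/2)$ are the eigenvalues of the compression of $F_0$ to
$E_0^\perp$. This gives (ii). By \eqref{eq:herglotz}, for every $L$,
\[
 \frac\pi KF_0=\sum_{0<|x_j|\le L}\frac{g_jg_j^*}{Kx_j}
 +\sum_{|x_j|>L}\frac{g_jg_j^*-I}{Kx_j}+\frac{c_L}KI,
\]
where $c_L$ is a finite scalar that does not depend on $K$. Given
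$\Lambda$, the middle sum converges in $L^2$, and its expected squared
Hilbert--Schmidt norm is at most $C\sum_{|x_j|>L}x_j^{-2}$. The finitely
many vectors $g_j/\sqrt K$ with $|x_j|\le L$ become orthonormal as
$K\to\infty$. By Weyl's inequality, the eigenvalues of the compression of
$\pi F_0/K$ converge, away from zero, to the numbers $1/x_j$. This is
(iii).
\end{proof}

\section{Proofs of the main theorems}

\subsection{Proof of Theorem \ref{thm:sine}}

\begin{proof}
Assume \eqref{eq:condition}. The statement about eigenvectors is
Lemma~\ref{lem:gauss}. In Lemma~\ref{lem:haar}, the law of $s_K$ is a
mixture of the invariant measures on the cosets $\{\det=e^{i\alpha}\}$.
We show that the determinant does not affect the local limit.

The eigenangle law on a coset is obtained by multiplying Weyl's density
by $\sum_{l\in\ZZ}e^{il(\vartheta_1+\dots+\vartheta_K-\alpha)}$. Expand
the two Vandermonde determinants and integrate out $K-p$ angles, where
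$p<K$. With respect to $\prod_jd\vartheta_j/(2\pi)$, the $p$-point
correlation function is
\[
 \frac1{(K-p)!}\sum_{l\in\ZZ}e^{-il\alpha}\sum_{\sigma,\tau}
 \operatorname{sgn}(\sigma\tau)
 \prod_{j\le p}e^{i(\sigma(j)-\tau(j)+l)\vartheta_j}.
\]
The inner sum is over permutations of $[K]$ with $\tau(j)=\sigma(j)+l$
for all $j>p$. The term $l=0$ is the correlation function of
$\mathrm U(K)$. If $l\ne0$, then $\sigma(1),\dots,\sigma(p)$ must include
the $|l|$ largest or the $|l|$ smallest elements of $[K]$. These terms
contribute $O_p(K^{p-1})$ in total, uniformly in $\alpha$. After
rescaling, all correlation functions therefore converge to those of the
sine process, which is determined by them. By Lemma~\ref{lem:haar}(iii),
every subsequential limit of $\Lambda_n$ is the sine process.

Conversely, suppose that $n^2q$ is bounded along a subsequence. Then
$B=0$ with probability bounded away from zero. The eigenvalues of $A_0$
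are $\cot((\theta+j\pi)/n)$, $0\le j<n$, by
\cite[Lemma~1]{Mohar2026}. So every limit along this subsequence is a
translate of $\ZZ$ with positive probability, unlike the sine process.

If $x=0$, note that $A$ differs in rank at most one from the matrix of
the first kind, whose spectrum is symmetric. The numbers of points of
$\Lambda_n$ in $(0,L)$ and in $(-L,0)$ thus differ by at most two. For
the sine process, the variance of this difference grows like $\log L$.
Finally, if $n^2q\to\infty$ and $x=\pm\sqrt3$, then every limit has a
point at the origin with positive probability, by
Theorem~\ref{thm:resonant}(i), which is proved independently below.
\end{proof}

\subsection{Proof of Theorem \ref{thm:centre}}

\begin{proof}
(i) Let $\Lambda$ be a subsequential limit. The spectrum is symmetric, so
$\Lambda(\{0\})$ has the parity of $n$. Take $K$ of the same parity in
Lemma~\ref{lem:haar}. A matrix $s\in\mathrm O(K)$ has determinant one
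exactly when $\dim\ker(I-s)\equiv K\pmod2$. By parts (i) and (ii) of the
lemma, the law of $s_K$ is within $o(1)$ in total variation of Haar
measure on $\mathrm{SO}(K)$. The rescaled eigenangles of
$\mathrm{SO}(K)$ near zero converge, through even or odd $K$, to the
process in the statement~\cite{KS}. Part (iii) of the lemma completes the
proof.

(ii) Let $A$ be the matrix of the first kind. The normalized matrix of
the second kind is then $A+J/\sqrt3$. Since $d\to0$, vertex $1$ is quiet
with probability tending to one, and then $(A-i)e_1=-i\one$. Hence
$\one^*G\one=((A^2+1)G)_{11}=-F$, where $F$ is defined with the single
probe $1$. Therefore
\[
 \det(z-A-J/\sqrt3)=\det(z-A)\,(1+F/\sqrt3).
\]
For the first kind, $P$ is a signed permutation commuting with $A_0$, and
$B$ is $-2$ times the entrywise product of $A_0$ with the adjacency
matrix of $\Gamma$. So $PAP^*$ has the same law as $A$, and the probe $1$
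may be replaced by a uniform one. By (i) and \eqref{eq:herglotz},
\[
 -\pi F(\zeta)\longrightarrow
 \frac{w_0}\zeta+\sum_{j\ge1}\frac{2\zeta w_j}{\zeta^2-x_j^2}
\]
in distribution, jointly with the eigenvalues of $A$ and their residues.
The limiting points are simple and their residues are nonzero. So, on any
bounded set of $\zeta$ and with probability tending to one, the poles of
$F$ cancel all zeros of $\det(z-A)$. Hurwitz's theorem, applied to
$F+\sqrt3$, gives the result.
\end{proof}

\subsection{Proof of Theorem \ref{thm:resonant}}

\begin{proof}
For $x=\pm\sqrt3$ we have $t_0=0$, $\gamma=e^{\mp i\pi/3}$ and
$r_0=\gamma^2$.

(i) Suppose that $u<v$ is an upset with $v-u\equiv2\pmod6$, and that no
other upset meets $[u,v]$. Then $U(x)e_w=\gamma e_{w+1}$ for $u<w<v$, and
$U(x)e_v=-r_0e_{u+1}$. The product of the weights around this cycle is
$-\gamma^{v-u+1}=1$. By \eqref{eq:secular}, $x$ is an eigenvalue.

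Count such upsets with $v-u\le2+6\lceil1/d\rceil$. The number of
candidate pairs has order $n/d$, and each has probability at least $cq$.
So the expected count is at least $c$. The count is dominated by a
binomial variable of bounded mean, so its second moment is bounded. The
second moment inequality proves (i).

(ii) Let $M=(\frac12+o_\PP(1))n^2q$ be the number of upsets. Since
$M^2=o_\PP(n)$, with probability tending to one the upsets form a
matching, and the least cyclic distance between their endpoints tends to
infinity. The endpoints cut the cycle into $2M$ intervals. Because
$t_0=0$, the matrix $U(x)$ is a permutation matrix with weights, and all
weights are sixth roots of unity. Its cycles are unions of intervals.
They correspond to the cycles of the product of a $2M$-cycle with a
uniform fixed-point-free involution, which is independent of the set of
endpoints.

Chmutov and Pittel~\cite{CP} proved that the cycle type of this product
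is within $o(1)$ in total variation of that of a uniform permutation of
the appropriate sign. Hence there are $(1+o_\PP(1))\log M$ cycles, and
their normalized ranked sizes converge to $(p_j)$. (In the Feller
coupling, fixing the sign affects only the one fair coin, so it changes
neither statement.) By the law of large numbers for the interval lengths,
the cycle lengths of $U(x)$, divided by $n$, also converge to $(p_j)$.

Divide $[n]$ into consecutive groups of six. With probability tending to
one, the endpoints lie in distinct complete groups. Condition on these
groups and on the matching. The endpoints are then independent and
uniform modulo $6$. So the interval lengths modulo $6$ are uniform,
subject only to their sum being $n$. Since $\gamma$ is a primitive sixth
root of unity, the weight products of all cycles but one are independent
uniform sixth roots of unity. As the omitted cycle we take one with the
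fewest intervals. A cycle of length $l$ with product
$e^{2\pi i\epsilon/6}$ has eigenangles $2\pi(j+\epsilon/6)/l$, $j\in\ZZ$.
It contributes to $\ker(I-U(x))$ exactly when $\epsilon=0$. This gives
the multiplicity.

It remains to convert eigenangles into eigenvalues. For real $y$, the
eigenangles of $U(y)$ can be chosen analytic in $y$. Their derivatives
are $2f^*((y-B)^2+1)^{-1}f$, for corresponding unit eigenvectors $f$. The
modulus of $f$ is constant along each interval, so the active vertices
carry $o_\PP(1)$ of its squared norm. For $|y-x|=O(1/n)$, all derivatives
are therefore $2\pi\rho_n+o_\PP(1)$. By \eqref{eq:secular}, the points of
$\Lambda_n$ in a bounded set are the numbers
$-(1+o_\PP(1))n\vartheta/(2\pi)$, where $\vartheta$ runs over the
eigenangles of $U(x)$ of order $1/n$. Cycles shorter than $n/(7L)$ give
no nonzero point in $[-L,L]$. The stated limit follows.
\end{proof}

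\section{Special cases and interpretation}

\subsection{The picture for the matrix of the second kind}

The table restates the results in terms of $H$, for bounded $nq$ and
$n^2q\to\infty$.
\begin{center}
\begin{tabular}{lll}
\toprule
Energy $E$ & Further assumption & Local limit\\
\midrule
$E\notin\{-2,-\frac12,1\}$ & none & sine process\\[2pt]
$E=-\frac12$ & $nq\to0$, fixed parity of $n$ & perturbed orthogonal law\\[2pt]
$E\in\{-2,1\}$ & $n^{3/2}q\to0$ & progressions and a growing atom\\
\bottomrule
\end{tabular}
\end{center}
When $nq\to0$, the matrix $B$ has rank $o_\PP(n)$. The global spectral
distribution is then still the Cauchy law of the transitive tournament
found in~\cite{Mohar2026}. Thus the local statistics become those of the
GUE at $q\gg n^{-2}$, long before the semicircle appears at
$q\gg n^{-1}$.

The resonant energies have a small explanation. The numbers $1$ and $-2$
are the eigenvalues of the directed triangle on the vectors with zero
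sum. The proof of Theorem~\ref{thm:resonant}(i) shows that they persist
when the reversed arc is lengthened by a multiple of six.

\subsection{Further questions}

We have not treated $nq\to\infty$, where the quiet vertices used in our
proof become rare. The configurations in Theorem~\ref{thm:resonant}(i)
disappear in that range. This suggests that the threshold for sine
statistics at $E\in\{-2,1\}$ is Mohar's threshold for the semicircle law.
The limit at these two energies for $n^{-3/2}\ll q=O(1/n)$ also remains
to be found. Finally, one may delete arcs as well as reverse them, as in
Mohar's model $\mathcal D(n,p,p')$. For a deleted arc, the analogue of
$t_0$ vanishes at $E=0$ and $E=-1$, so we expect two more resonances.

\end{document}
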